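# More Sensors, One Window: The Context Needed to Forecast Local Dynamics from Poisson Sensor Layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual spatio-temporal forecasters keep a model of fixed size while their sensor network grows. This presumes that bounded context suffices at every stage, even though much of the field is never observed. We study this presumption for finite-state fields with finite-range dynamics. The sensors are fixed, have identifiable noise, and follow a Poisson layout independent of the field. No mixing or stationarity is assumed. ***The central idea is that a few extra sensors can replace knowledge of the whole field outside a window, and that in low dimension a Poisson layout supplies them by chance.*** We measure excess squared error at sensor locations, at a fixed horizon, averaged over space and time. For all intensities above any fixed positive level, excess error $\epsilon$ is attained with window radius $O(\epsilon^{-4})$ on the line and $\exp O(\epsilon^{-8})$ in the plane, uniformly over the transition rules. At every sufficiently small intensity, some planar fields require radius $\exp\Omega(\epsilon^{-1/6})$. Such intensities are exceptional for a given field: on average over an interval of intensities, radius $\epsilon^{-2-o(1)}$ suffices in every dimension.

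## 1 Introduction

***Forecasting on a growing sensor network*** requires knowledge that survives changes of layout. Xie et al. (2026) argue that new sensors supply more evidence about an unchanged process. They therefore use one operator of fixed shape, with a fixed history length, for all periods. Their theory shows that a given trained network responds continuously to refinement of the sampling. It leaves open whether any model with bounded context can stay close to the *best possible* forecast.

***The difficulty comes from sites that are never observed.*** The state may evolve locally while its posterior does not. Hidden sites can store information indefinitely, and a chain of nearby measurements can make a remote one decisive. We give simple examples in which no window size works uniformly, either for a regular sparse array or for forecasts at sites without a sensor.

***For forecasts at randomly placed sensors, the answer is positive.*** Only about $L^{d-1}$ bits per time step enter a region of side $L$ in dimension $d$. We show that about that many small clusters of extra sensors recover the part of this information that matters for forecasting, and do so before the forecast is due. The number of Poisson sensors in the region fluctuates by $L^{d/2}$. The clusters are therefore statistically invisible on the line and borderline in the plane. This is the balance that Imry and Ma (1975) found in disordered magnets.

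We prove three results for the model of Section 2. ❶ In dimensions one and two, one window size serves all transition rules of a given alphabet and range and all intensities $\lambda\ge\lambda_0$. For shift-invariant fields, one forecasting rule serves all periods. ❷ The worst-case radius is polynomial in $1/\epsilon$ on the line, but $\exp(\epsilon^{-\Theta(1)})$ in the plane at small intensities. ❸ On average over an expansion from intensity $\lambda_0$ to $\lambda_1$, a nearly quadratic radius suffices in every dimension. These results concern the information available to a forecaster, and make no claim about the training of a particular architecture.

## 2 Problem Formulation

Write $\Lambda_R=\{v\in\mathbb Z^d:|v|\le R\}$, where $|\cdot|$ is the maximum norm.

***Field.*** A field $X=(X_t(v))_{t\in\mathbb Z,\,v\in\mathbb Z^d}$ takes values in an alphabet $\Sigma$ of size $q$. It is *local with range $r\ge1$* if, given $(X_\tau)_{\tau\le t}$, the variables $X_{t+1}(v)$ are independent and the law of each depends only on $t$, $v$ and $X_t(v+\Lambda_r)$. The rules may be deterministic and may vary arbitrarily in space and time, so drift is allowed.

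***Sensors and observations.*** A layout $s:\mathbb Z^d\to\{0,1,2,\dots\}$ gives the number of sensors at each site. At every time $t$, each sensor at $v$ reports an independent sample from $\Phi(X_t(v),\cdot)$. Here $\Phi$ is a finite stochastic matrix, assumed *identifiable*: its rows are linearly independent. Noiseless sensors are included.

The *Poisson layout* $S$ of intensity $\lambda$ has independent $\operatorname{Poisson}(\lambda)$ entries. It is independent of $X$, constant in time, and known to the forecaster. Adding independent Poisson sensors gives nested layouts of increasing intensity.

***Forecasts.*** Fix a horizon $h\ge1$ and a function $f:\Sigma\to[0,1]$. At $z=(t,v)$ the target is $f(X_{t+h}(v))$ and the window is
$$B_R(z)=\{t-R+1,\dots,t\}\times(v+\Lambda_R).$$
For a fixed layout $s$, consider the minimum mean squared error under three kinds of information:

- $\ell_R(z;s)$ uses the readings in $B_R(z)$.
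- $\ell_\infty(z;s)$ uses all readings of the network up to time $t$.
- $o_R(z;s)$, the *oracle* risk, uses all those readings and also the true field outside $B_R(z)$ up to time $t$.

Then $o_R\le\ell_\infty\le\ell_R$, and $\ell_R$ is nonincreasing in $s$. The excess risks at an occupied site are
$$e_R(z,\lambda)=\mathbb E[\ell_R(z;S)-\ell_\infty(z;S)\mid S(v)\ge1],$$
$$g_R(z,\lambda)=\mathbb E[\ell_R(z;S)-o_R(z;S)\mid S(v)\ge1].$$
Thus $0\le e_R\le g_R$. For a bounded array $a(z)$, let $\langle a\rangle$ be the limsup of its averages over $[-M,M]^{d+1}$ as $M\to\infty$. If the law of $X$ is invariant under space-time shifts, then $e_R$ and $g_R$ do not depend on $z$ and no averaging is needed.

## 3 Methodology

### 3.1 Sensor Probes

Let $N=\Lambda_{rh}$ and $b=|N|$. The *blocks* $u+N$, for $u\in\mathbb U=(2rh+1)\mathbb Z^d$, partition the lattice. A *probe* at $u$ adds one sensor at every site of its block. For $P\subset\mathbb U$ write
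$$s^P=s+\sum_{u\in P}\mathbf 1_{u+N}.$$

Identifiability lets the present readings of a probe simulate a noisy future reading at its center. The information that future readings carry about the exterior of a region is bounded by the region's perimeter, so the simulated readings obey the same bound. By the chain rule, enough probes exhaust that information. Lemma 1 makes this precise for every layout and every dimension.

### 3.2 Boundary Carving

On the line, the required probes barely change the law of the layout. In the plane, we need many more than $L$ probes in a region of perimeter $O(L)$, and in a fixed square they would be detected.

We therefore use a region with a random boundary. At each of about $\log L$ scales, a test area near the boundary is either kept and probed, or cut away and given a compensating layout. The mixture is almost Poisson. Each scale contributes new probes, while the perimeter stays $O(L)$.

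### 3.3 Hidden Parity Code

For the lower bound, the field repeatedly draws random bits and circulates local parities of them. The parities form a code whose equations and unobserved unknowns balance on average. In the plane this balance persists over exponentially long distances, so equations at a remote boundary decide whether the next reading is known. Wide percolating strips realize the code with range one and a fixed alphabet.

## 4 Results

We address four questions.

- ***RQ1:*** Does one window size work at every stage of expansion?
- ***RQ2:*** How large must it be?
- ***RQ3:*** What happens over the course of an expansion?
- ***RQ4:*** Why do we need random layouts and occupied query sites?

### 4.1 A Universal Window (RQ1)

**Theorem 1.** *Let $d\in\{1,2\}$ and $\lambda_0>0$, and let $\Phi$ be identifiable. There is $C=C(q,r,h,\Phi,\lambda_0)$ such that, for every local field of range $r$ on $q$ symbols, every $f$, every $\lambda\ge\lambda_0$ and every $R\ge2$,*
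$$\langle g_R(\cdot,\lambda)\rangle\le\Delta_d(R):=\begin{cases}CR^{-1/4},&d=1,\\ C(\log R)^{-1/8},&d=2.\end{cases}$$

### 4.2 Planar Windows Must Be Superpolynomial (RQ2)

**Theorem 2.** *Take $d=2$, $q=2^8$, $r=h=1$ and noiseless sensors. There are a function $f$ and a number $\lambda_*>0$ with the following property. For each $\lambda\in(0,\lambda_*]$ there is $c>0$ such that, for every sufficiently large $R$, some local field with rules periodic in space and time satisfies*
$$\langle e_R(\cdot,\lambda)\rangle\ge c(\log R)^{-6}.$$

For these parameters and small $\epsilon$, the least radius that guarantees excess risk $\epsilon$ for all fields therefore lies between $\exp(c\epsilon^{-1/6})$ and $\exp(C\epsilon^{-8})$. This holds whether the comparator is the whole network or the oracle.

### 4.3 Continual Expansion and Transfer (RQ3)

The field in Theorem 2 is tuned to $\lambda$. No single field is that hard at most intensities.

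**Theorem 3.** *Let $d\ge1$ and $0<\lambda_0<\lambda_1$, and let $\Phi$ be identifiable. There is $C=C(d,q,r,h,\Phi,\lambda_0,\lambda_1)$ such that, for every local field of range $r$ on $q$ symbols, every $f$ and every $R\ge2$,*
$$\Big\langle\int_{\lambda_0}^{\lambda_1}g_R(\cdot,\lambda)\,d\lambda\Big\rangle\le C\,\frac{(\log R)^{b/2}}{\sqrt R}.$$

A *window rule* is a $[0,1]$-valued function of the layout and the readings in the window. Risks of rules are conditioned on the query site being occupied.

**Corollary 1.** *In Theorem 1, suppose also that the law of $X$ is shift-invariant. Then one window rule $F_R$, independent of $z$ and $\lambda$, is within $\Delta_d(R)$ of the oracle risk for all $\lambda\ge\lambda_0$. If a window rule $F$ has risk at most $\eta$ above that of $F_R$ at an intensity $\lambda\ge\lambda_0$, then at any $\lambda'\ge\lambda$ its risk exceeds the oracle risk by at most*
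$$\Delta_d(R)+\exp\Big(\frac{|\Lambda_R|(\lambda'-\lambda)^2}{2\lambda}\Big)\sqrt{\frac{\eta}{1-e^{-\lambda}}}.$$

The rule $F_R$ needs only the histogram of readings at each site and time in the window, so its input has a fixed shape. It can be used once new sensors have $R$ readings, although the oracle is credited with their entire past.

### 4.4 Role of the Assumptions (RQ4)

The following examples are binary, with $d=r=h=1$ and noiseless sensors. Independent rows extend them to any dimension.

❶ ***Regular arrays can fail.*** Put one sensor at each odd site and repeat three steps. First, each site $2j$ draws and holds a fair bit $\xi_j$, and the odd sites show zero. Second, site $2j+1$ shows $\xi_j\oplus\xi_{j+1}$, unless $M$ divides $j$, in which case it shows $\xi_j$. Third, site $2j+1$ shows $\xi_j$.

The network predicts the third step exactly. A window containing no exceptional sensor cannot distinguish $\xi$ from its complement. For any fixed $R$, the excess risk averaged over sensors and times tends to $1/12$ as $M\to\infty$.

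❷ ***Vacant query sites can fail.*** Pair the sites at distances greater than $R$, and give each pair an independent fair bit that never changes. At a vacant site the window risk is $1/4$, while the mean network risk is $e^{-\lambda}/4$. Thus Theorem 1 holds even though the posterior of the field need not be local.

❸ ***A polynomial radius is needed on the line.*** Give the even sites constant independent fair bits. Each odd site shows its left neighbor's bit at multiples of $R+2$, and zero otherwise. If that neighbor is vacant, the network knows the bit before each display and the window does not. Hence $\langle e_R\rangle\ge c(\lambda)/R$.

## 5 Conclusion

For finite-state local dynamics and identifiable Poisson sensors, bounded context suffices for forecasts at sensor locations in dimensions one and two. Its worst-case size changes from polynomial to stretched exponential between these dimensions, while its size on average over an expansion is polynomial in every dimension.

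The exponents in the upper and lower bounds do not match, and our constants can be exponential in $b$. We do not treat continuous state spaces, or bounds at every fixed intensity when $d\ge3$.

### AI use statement

This paper, including its proofs, was produced by an AI system.

## A Related Work

***Context in forecasting.*** Xie et al. (2026) prove sampling consistency for a fixed neural operator. Reza and Faraji (2026) and Kong (2026) study the exchange between spatial measurements and temporal history. Sharan et al. (2018) show that a short history predicts a sequence well on average, with a length proportional to the mutual information between its past and future. That information can grow with the network, and their result does not restrict spatial context.

***Locality of inference.*** Rebeschini and van Handel (2015a) obtain local filtering guarantees under strong mixing assumptions. They also show that infinite-dimensional filters can be unstable, and use entropy arguments for translation-invariant models observed at every site (2015b). Our first example adapts their parity mechanism.

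The closest predecessor of Theorem 3 is El Alaoui and Montanari (2019). They prove that local static estimation on amenable graphs is optimal for almost every rate of revealed labels. Our use of a boundary entropy bound with the chain rule follows their work and Montanari (2008). In forecasting, the labels that this argument would reveal lie in the future. The simulation step in Lemma 1 removes that obstacle.

***Disordered systems.*** Aizenman and Wehr (1990) made the Imry–Ma argument rigorous. Chatterjee (2018) quantified it for the Ising model through small changes of the disorder law. Dario, Harel and Peled (2021) obtained an inverse power of $\log\log L$ for general planar spin systems with Gaussian disorder. Multiscale polygons that capture excess mass at little cost in perimeter come from Leighton and Shor (1989), and Ding and Wirth (2023) applied them to the random-field Ising model. We use a weakly biased version, so that the layout still looks typical from each probe.

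***Codes.*** Decoding driven by a remote boundary is the mechanism of spatial coupling (Kudekar et al., 2011). The strips in Theorem 2 draw on parity sharing against probes (Ishai et al., 2003) and on the link between erasures and percolation in planar codes (Stace et al., 2009).

## B Notation and Symbols

| Symbol | Meaning |
|---|---|
| $q,\ r,\ h$ | Alphabet size, range, horizon |
| $s,\ S,\ \lambda$ | Fixed layout, Poisson layout, intensity |
| $\ell_R,\ \ell_\infty,\ o_R$ | Window, network and oracle risks |
| $e_R,\ g_R$ | Excess over the network and over the oracle |
| $N,\ b,\ \mathbb U$ | Block shape, block size, block centers |
| $s^P$ | Layout with probes at $P$ |
| $\partial A$ | Sites outside $A$ within distance $2r$ of $A$ |
| $I(\cdot\,;\cdot\mid\cdot)$ | Conditional mutual information, in nats |

## C Full Proofs

### C.1 Conventions

Constants $c,C>0$ depend only on the parameters allowed in the statement being proved. All risks lie in $[0,1]$, so in the upper bounds we may assume that $R$ is large.

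Let $\mu$ be a finitely supported probability weight on $\mathbb Z^{d+1}$. If a bounded array satisfies $\sum_y\mu(y)a(z+y)\le\delta$ for every $z$, then summing over a large box gives $\langle a\rangle\le\delta$. The class of local fields is closed under shifts. It is therefore enough to bound one weighted average, with weights that do not depend on the field.

### C.2 The Value and the Cost of Probes

**Lemma 1 (Probes replace the exterior).** *Let $A\subset\mathbb Z^d$ have diameter at most $R$, and let $2h\le T\le R$. Let $\varepsilon:\mathbb U\to[0,1]$ vanish unless $u+N\subset A$. Let $P$ contain each $u$ independently with probability $\varepsilon(u)$. For every layout $s$,*
$$\frac1{T-h}\sum_{t=1}^{T-h}\sum_{u:\,s(u)\ge1}\varepsilon(u)\Big[\mathbb E_P\,\ell_R\big((t,u);\mathbf 1_As^{P\setminus\{u\}}\big)-o_R((t,u);s)\Big]\le C\Big(|\partial A|+\frac{|A|}T\Big),$$
*where $C$ depends only on $d,q,r,h,\Phi$.*

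*Proof.* ***Information entering the region.*** Put $D=\{1,\dots,T\}\times A$. Let $W_t$ be the field outside $D$ up to time $t$. Let $Y_t$ be the readings of $s$ in $A$ at time $t$, and put $\mathcal Y_t=(Y_1,\dots,Y_t)$.

Given $W_T$, the law of $X_D$ is proportional to the product of the transition probabilities at times $1,\dots,T$ and sites within distance $r$ of $A$. To see this, condition on the field up to time $0$, factor the law on a large finite backward cone, and let the cone grow. This product depends on $W_T$ only through the values on $(\{0\}\times A)\cup(\{0,\dots,T\}\times\partial A)$. Hence
$$I(W_T;\mathcal Y_T)\le I(W_T;X_D)\le\big(|A|+(T+1)|\partial A|\big)\log q.$$
Define $J_t=I(W_t;Y_{t+1},\dots,Y_{t+h}\mid\mathcal Y_t)$. Replacing $W_t$ by $W_T$ and applying the chain rule gives
$$\sum_{t=1}^{T-h}J_t\le h\,I(W_T;\mathcal Y_T)\le C\big(|A|+T|\partial A|\big).\tag{1}$$

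***Simulating future readings.*** Fix $t$, and let
$$\gamma_u=\mathbb E[f(X_{t+h}(u))\mid X_{\le t}].$$
This is a function of $X_t(u+N)$. Given $X_{\le t}$, the variables $X_{t+h}(u)$, $u\in\mathbb U$, are independent, because their backward cones after time $t$ are disjoint.

Choose $\Psi$ with $\Phi\Psi=\mathrm{Id}$, and put $\kappa=\frac12\|\Psi\|_{\infty\to\infty}^{-b}$. Let $\varphi:\Sigma^k\to[0,1]$ with $k\le b$. Evaluated at one reading from each of $k$ sites, $\Psi^{\otimes k}\varphi$ has conditional mean $\varphi$ and absolute value at most $1/(2\kappa)$. From those readings we can therefore draw a bit whose mean, given the field, is $\frac12+\kappa\varphi$.

Let $V=\{u:\varepsilon(u)>0,\ s(u)\ge1\}$. For each $u\in V$, draw two bits in this way:

- $\beta_u$ uses the time-$t$ readings of a probe at $u$, with $\varphi=\gamma_u$.
- $\beta'_u$ uses the time-$(t+h)$ reading of one existing sensor at $u$, with $\varphi=f$.

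Given $(X_{\le t},\mathcal Y_t)$, each family consists of independent bits with means $\frac12+\kappa\gamma_u$. Since $W_t$ is a function of $X_{\le t}$, data processing gives
$$I(W_t;\beta_V\mid\mathcal Y_t)=I(W_t;\beta'_V\mid\mathcal Y_t)\le J_t.\tag{2}$$

***From information to risk.*** Order $V$. For a fixed value of $P$, let $\mathcal H_u$ consist of $\mathcal Y_t$ and the bits $\beta_{u'}$ with $u'\in P\cap V$ and $u'<u$. Apply the chain rule to $\beta_{P\cap V}$ and average over $P$. By (2),
$$\sum_{u\in V}\varepsilon(u)\,\mathbb E_P\,I(W_t;\beta_u\mid\mathcal H_u)\le J_t.\tag{3}$$
Write $\operatorname{risk}(\cdot)$ for the minimum mean squared error in predicting $f(X_{t+h}(u))$. Pinsker's inequality and orthogonality of conditional expectations give
$$\begin{aligned}I(W_t;\beta_u\mid\mathcal H_u)&\ge2\kappa^2\,\mathbb E\big(\mathbb E[\gamma_u\mid\mathcal H_u,W_t]-\mathbb E[\gamma_u\mid\mathcal H_u]\big)^2\\&=2\kappa^2\big[\operatorname{risk}(\mathcal H_u)-\operatorname{risk}(\mathcal H_u,W_t)\big].\end{aligned}$$

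The data $\mathcal H_u$ are a randomized function of the readings of $\mathbf 1_As^{P\setminus\{u\}}$ in $B_R(t,u)$. So the first risk is at least the window risk in the lemma.

The variable $W_t$ includes the field outside $B_R(t,u)$ up to time $t$, and the readings outside $D$ up to time $t$ are independent noisy functions of it. So the second risk is at most $o_R((t,u);s)$. Combining these bounds with (3) and (1) proves the lemma. ∎

**Lemma 2 (Visibility of probes).** *Let $\lambda\ge\lambda_0$.*

*(a) If $P$ contains each $u$ independently with probability $\varepsilon(u)$, independently of $S$, then the laws of $S^P$ and $S$ are within total variation $C(\sum_u\varepsilon(u)^2)^{1/2}$.*

*(b) On $m$ blocks, let $Q_0$ be the Poisson law, and let $Q$ be the law after probing each block independently with probability $\varepsilon$. Let $p\ge2$ be an integer, put $M_p=(1+p/\lambda_0)^b$, and assume $16p^3M_p^3\varepsilon\le1$. Then there is a law $Q'$ with*
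$$d_{\rm TV}\big(\tfrac12Q+\tfrac12Q',\,Q_0\big)\le2^{-p}\exp(Cp^2m\varepsilon^2).$$

*Proof.* On one block, the probed law has density $1+\varepsilon(Z-1)$ with respect to the Poisson law, where $Z=\prod_x(S(x)/\lambda)$ over the sites of the block. We have $\mathbb EZ=1$ and $\mathbb EZ^2=(1+1/\lambda)^b$. The relative entropy of a block is thus at most $C\varepsilon^2$. Additivity and Pinsker's inequality give (a).

For (b), the Poisson moment bound $\mathbb ES(x)^j\le(\lambda+j)^j$ gives $\|Z-1\|_j\le2M_p$ for $j\le p$. The binomial expansion yields
$$\mathbb E(1+\varepsilon(Z-1))^p\le1+Cp^2\varepsilon^2+\sum_{j\ge3}(2pM_p\varepsilon)^j\le1+C'p^2\varepsilon^2.$$
Thus $\rho=dQ/dQ_0$ satisfies $\mathbb E\rho^p\le\exp(C'p^2m\varepsilon^2)$.

Put $\zeta=\mathbb E(\rho-2)_+$, and let $Q'$ have density $(2-\rho)_+/(1+\zeta)$. This density is within $2\zeta$ of $2-\rho$ in $L^1(Q_0)$. The required distance is therefore at most
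$$\zeta/2=\mathbb E(\rho/2-1)_+\le2^{-p}\,\mathbb E\rho^p.\qquad∎$$

### C.3 Proof of Theorem 1

***The line.*** Take $L=T=\lfloor R/2\rfloor$ and $A=\Lambda_L$. Use the same probe probability $\varepsilon$ on all blocks inside $A$, of which there are at least $cL$.

Average Lemma 1 over $s=S$. Removing the factor $\mathbf 1_A$ can only decrease the window risk, and $S^{P\setminus\{u\}}(u)=S(u)$. By Lemma 2(a), replacing $S^{P\setminus\{u\}}$ by $S$ costs at most $C\varepsilon\sqrt L$ in each term. Since $\mathbb P(S(u)\ge1)\ge1-e^{-\lambda_0}$, the average of $g_R$ over these points $(t,u)$ is at most
$$C\big((\varepsilon L)^{-1}+\varepsilon\sqrt L\big).$$
Take $\varepsilon=L^{-3/4}$.

***A random planar region.*** Let $d=2$, and set
$$n=\lfloor\log_{64}R\rfloor,\qquad L=T=64^n,\qquad\alpha=n^{-1/2},\qquad\eta=n^{-5/8}.$$
For $0\le k<n$, divide $[0,L)$ into $8^k$ intervals of *level $k$*, each of length $L_k=8^{-k}L\ge8^n$. Ancestors and descendants refer to strict inclusion of intervals.

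For an interval $J$ of level $k$, let $\phi_J$ be the tent function supported on $J$ with height $\alpha L_k$ at its midpoint. Draw independent fair bits $\xi_J$, independent of $S$. Define
$$G_k=\sum_{\operatorname{level}(J)<k}\xi_J\phi_J,\qquad A=\{(x,y)\in\mathbb Z^2:0\le x<L,\ G_n(x)\le y\le L\}.$$
For large $n$ we have $G_n\le\frac87\alpha L\le L/2$.

The derivatives $\phi'_J$ are orthogonal, since each has mean zero and is constant on every finer interval. Hence $\int(G_n')^2\le4\alpha^2nL=4L$. The graph of $G_n$ has length $O(L)$, so for every choice of bits
$$|\partial A|+|A|/T\le CL.\tag{4}$$

***Test areas.*** For $J$ of level $k$, let
$$\Gamma_J=\Big\{(x,y):x\text{ is in the middle half of }J,\ \ \tfrac14\alpha L_k<y-G_k(x)<\tfrac12\alpha L_k\Big\}.$$
This parallelogram depends only on the bits of the ancestors of $J$. There are two cases.

- If $\xi_J=1$, then $\Gamma_J$ lies below the graph of $G_{k+1}$. It misses $A$, and the test areas of all descendants lie above it.
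- If $\xi_J=0$, then over $J$ the graph of $G_n$ and the test areas of all descendants lie below $G_k+\alpha L_k/7$. The lattice points of $\Gamma_J$ belong to $A$.

In particular, the test areas are always pairwise disjoint.

The slope of $\Gamma_J$ is at most $2\sqrt n$ in absolute value, and its height is at least $8^n/(4\sqrt n)$. For large $n$ it therefore contains $m_k=\lceil c\alpha L_k^2\rceil$ whole blocks. Select that many by a fixed rule, and call their set of centers $U_J$.

Put $\varepsilon(u)=\eta/\sqrt{m_k}$ if $u\in U_J$ for some $J$ of level $k$ with $\xi_J=0$, and $\varepsilon(u)=0$ otherwise. Then
$$\mathbb E\sum_u\varepsilon(u)=\frac12\sum_{k<n}8^k\eta\sqrt{m_k}\ge c\,\eta\,n\sqrt\alpha\,L=c\,n^{1/8}L.\tag{5}$$

***The layout seen from a probe.*** Fix an interval $J_0$. Condition on $\xi_{J_0}=0$ and on the bits of its ancestors. Fix $u\in U_{J_0}$ and a time $t$, and put
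$$\psi(s)=\mathbf 1\{s(u)\ge1\}\,\ell_R((t,u);s).$$
We claim that, under this conditioning,
$$\mathbb E\,\psi\big(\mathbf 1_AS^{P\setminus\{u\}}\big)\ge\mathbb E\,\psi(S)-Cn^{-1/8}.\tag{6}$$

Call an interval *free* if it is neither $J_0$ nor an ancestor of $J_0$. At level $k$, apply Lemma 2(b) with $m=m_k$, $\varepsilon=\eta/\sqrt{m_k}$ and $p=4n$. Its hypothesis holds for large $n$, because $\varepsilon$ is exponentially small in $n$. Denote the resulting laws by $Q_k$ and $Q'_k$.

Construct $\widetilde S$ from $S^{P\setminus\{u\}}$ as follows. For each free $J$ with $\xi_J=1$, resample the blocks of $U_J$ independently from $Q'_k$, where $k$ is the level of $J$. These blocks lie outside $A$. So $\widetilde S\ge\mathbf 1_AS^{P\setminus\{u\}}$, with equality at $u$, and
$$\psi\big(\mathbf 1_AS^{P\setminus\{u\}}\big)\ge\psi(\widetilde S).$$

It remains to change the law of $\widetilde S$ into the Poisson law at small cost. First delete the probes belonging to $J_0$ and its ancestors. Given all the bits, Lemma 2(a) bounds the total variation cost by $C\eta\sqrt n=Cn^{-1/8}$.

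Next, process the free intervals from finest to coarsest, replacing the law on the blocks of $U_J$ by the Poisson law. Every descendant of a free interval is free. Thus, when $J$ is reached, its descendants' areas already have the background Poisson law. The bit $\xi_J$ now affects the layout only through the law on the blocks of $U_J$. Given the other bits, that law is $\frac12Q_k+\frac12Q'_k$, independently of the rest of the layout.

There are at most $8^n$ intervals, so the total cost of these replacements is at most
$$8^n\,2^{-4n}\exp(Cn^2\eta^2)=2^{-n}\exp(Cn^{3/4}).$$
The final law is Poisson, which proves (6).

***Conclusion.*** Apply Lemma 1 for each value of the bits and of $S$, and take expectations. Use (6) for the window terms. The oracle terms need no correction, since $S$ is independent of the bits. With $\mu(u)=\mathbb E\varepsilon(u)$, inequality (4) gives
$$\frac{1-e^{-\lambda}}{T-h}\sum_{t=1}^{T-h}\sum_u\mu(u)\,g_R((t,u),\lambda)\le CL+Cn^{-1/8}\sum_u\mu(u).$$
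Divide by $\sum_u\mu(u)$ and use (5). The weighted average of $g_R$ is at most $Cn^{-1/8}$, as required. ∎

### C.4 Proof of Theorem 2

Set $n=\lceil C_1\log^3R\rceil$ and $w=\lceil C_1\log R\rceil$, where $C_1=C_1(\lambda)$ is large. All linear algebra is over $\mathbb F_2$.

***A balanced code.*** There are $n$ variables in each group $a\in\{1,\dots,R\}^2$. Each is *active* independently with probability $p\ge\frac12$, and $n_a$ counts the active variables in group $a$. The value of $p$ is fixed below.

There are $k_e$ equations in each group $e\in\{1,\dots,R+1\}^2$. The $k_e\in\{\lfloor np\rfloor,\lceil np\rceil\}$ are independent with mean $np$. An equation is *inner* if $e\in\{2,\dots,R\}^2$, and *outer* otherwise.

The coefficient matrix $H$ has independent fair entries between groups $a$ and $e\in a+\{0,1\}^2$, and zeros elsewhere. The pair $(k,H)$ is independent of activity.

**Lemma 3 (Boundary-driven decoding).** *With probability $1-o(1)$ as $R\to\infty$, both of the following hold.*

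*(a) The only solution of $Hy=0$ supported on active variables is zero.*

*(b) For every active variable $i$, the inner equations have a solution supported on active variables with $y_i=1$.*

*Proof.* For finite $E\subset\mathbb Z^2$, let $\operatorname{per}E$ be the number of nearest-neighbor edges leaving $E$. Let $\omega$ denote either array $n_a-np$ or $k_e-np$, extended by zero to a dyadic square of side $O(R)$. By Hoeffding's inequality, with probability $1-o(1)$,
$$\Big|\sum_Q\omega\Big|\le C\sqrt{n\log R}\;\operatorname{side}(Q)$$
for both arrays and all dyadic squares $Q$. Condition on such arrays.

Let $\theta_Q$ be the fraction of $Q$ lying in $E$, and let $Q^+$ be the parent of $Q$. Expand
$$\mathbf 1_E=\theta_{\rm top}\mathbf 1_{\rm top}+\sum_{Q\ne{\rm top}}(\theta_Q-\theta_{Q^+})\mathbf 1_Q.$$
Comparing adjacent siblings row by row, or column by column, shows that $\operatorname{side}(Q)|\theta_Q-\theta_{Q^+}|$ is at most a constant times the number of boundary edges of $E$ inside $Q^+$. Also $\operatorname{side}({\rm top})\,\theta_{\rm top}\le\operatorname{per}E$. Summing over the $O(\log R)$ levels gives, for every $E$ and an absolute constant $C$,
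$$\Big|\sum_E\omega\Big|\le C\sqrt n\,(\log R)^{3/2}\operatorname{per}E.\tag{7}$$

Write $E^\pm=E\pm\{0,1\}^2$. Counting the horizontal or the vertical runs of $E$ gives $|E^\pm|-|E|\ge\frac14\operatorname{per}E$. Moreover $\operatorname{per}E^\pm\le4\operatorname{per}E$. For large $C_1$, (7) therefore implies
$$\sum_{E^+}k_e-\sum_En_a\ge\frac n{16}\operatorname{per}E,\qquad\sum_{E^-}n_a-\sum_Ek_e\ge\frac n{16}\operatorname{per}E.\tag{8}$$
The first inequality is for sets of variable groups, and the second is for sets of inner equation groups.

A finite set is determined by its boundary edges, so at most $(CR^2)^j$ of these sets have perimeter $j$. Consequently
$$nR^2\sum_{E\ne\varnothing}2^{-n\operatorname{per}(E)/16}=o(1).\tag{9}$$

A nonzero vector whose support meets exactly the groups in $E$ solves $Hy=0$ with probability $2^{-\sum_{E^+}k_e}$. At most $2^{\sum_En_a}$ such vectors are supported on active variables. Now (8) and (9) prove (a).

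If (b) fails, some combination of inner rows, restricted to the active columns, is a unit vector. There are at most $2^{\sum_Ek_e}$ combinations that involve exactly the groups in $E$. Each is uniform on the active columns of $E^-$ and zero elsewhere, so it is a unit vector with probability at most $nR^2\,2^{-\sum_{E^-}n_a}$. Again (8) and (9) apply. ∎

***Strips.*** Divide the plane into square cells of side $\sigma=(2n+2)(2w+1)$. Divide each cell into $2n+2$ horizontal lanes and $2n+2$ vertical lanes, each of width $2w+1$. In each direction, only the middle $2n$ lanes are used.

- A variable in group $(i,j)$ receives a horizontal lane across cells $(i,j)$ and $(i+1,j)$. Its group uses the lower or upper $n$ lanes according to the parity of $i$.
- An equation in group $(i,j)$ receives a vertical lane across cells $(i,j-1)$ and $(i,j)$. Its group uses the left or right $n$ lanes according to the parity of $j$.

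Parallel strips are disjoint. The strips of a variable in group $a$ and an equation in group $e\in a+\{0,1\}^2$ cross completely. The *terminal* of a variable is the center of the leftmost square of its strip. Repeat the arrangement periodically, in tiles of $(R+2)^2$ cells.

***Bits and parities.*** Each strip has one bit on each of its internal nearest-neighbor edges, stored at the left or lower endpoint. The terminal of variable $i$ stores one further bit $y_i$. A site stores at most five bits. Define these local parities:

- At a site of a variable strip, except in its rightmost column, sum the incident edge bits of that strip. At the terminal, also add $y_i$.
- At a site $x$ of the strip of equation $j$, sum the incident edge bits of that strip. If $x$ is in its middle column and also in the strip of a variable $i$ with $H_{ji}=1$, add the bit of strip $i$ on the edge from $x$ to the right.

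Each site has at most two parities, and they involve only bits within distance one.

***Dynamics.*** A site has five data registers, two parity registers and one display register. Let $f$ read the display register. The dynamics has period $w+2$.

1. In phase $0$, all data bits are drawn independently and fairly, and the other registers are cleared. The data then stay fixed for the period.
2. In phase $1$, each site computes its parities.
3. In each of phases $2,\dots,w$, the parity registers shift one site to the right.
4. In phase $w+1$, the site immediately above each terminal displays the terminal's bit.

This is a local field with $q=2^8$ and $r=1$. We consider forecasts made in phase $w$.

***The layout.*** Call an edge *open* if the site storing its bit is vacant. Call a variable *active* if its terminal is vacant and is joined to the right end of its strip by open edges within the strip. Variable strips are disjoint translates of each other, so these events are independent with a common probability $p$.

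A Peierls estimate shows that $p\ge\frac12$ for small $\lambda_*$ and large $R$, even conditionally on the display site being occupied. Indeed, inactivity requires a set of occupied sites, connected when diagonal adjacency is allowed, that separates the terminal from the right end. Such a set of size $j<w$ lies within distance $j$ of the terminal. At most $C^j$ connected sets of size $j$ contain a given site. With or without the conditioning, the failure probability is at most
$$\lambda+\sum_{j\ge2}Cj^2C^j\lambda^{j-1}+C\sigma w\sum_{j\ge w}C^j\lambda^{j-1}<\tfrac12,$$
where $C$ is absolute. Use this $p$ in Lemma 3.

For a fixed tile, let $\mathcal E$ be the event that:

- both conclusions of Lemma 3 hold;
- every equation strip has a vacant top-to-bottom crossing;
- every parity of the tile visits an occupied site during phases $1,\dots,w$.

A strip without such a crossing has an occupied left-to-right path with diagonal steps allowed. This has probability at most $C\sigma e^{-w}$ for small $\lambda_*$. A given parity is missed with probability $e^{-\lambda w}$. A union bound gives $\mathbb P(\mathcal E)=1-o(1)$ for large $C_1$.

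***The network knows every terminal bit.*** Assume $\mathcal E$. The network knows all parities of the tile and all bits at occupied sites. Consider the difference of two data assignments consistent with these readings. It vanishes at occupied sites and has all parities zero. Write $y_i$ for its terminal bits.

If $y_i=1$, the terminal is vacant. Summing the parities over its open component in strip $i$ shows that the component reaches the right end. Thus $i$ is active.

Take a vertical cut of strip $i$ to the right of its terminal. Summing the parities on the left of the cut shows that the bits crossing it sum to $y_i$. Summing all parities in the strip of equation $j$ therefore gives $\sum_iH_{ji}y_i=0$. Lemma 3(a) forces $y=0$. Hence $\ell_\infty=0$ at every display site of the tile.

***The window does not know an active terminal bit.*** Assume $\mathcal E$, and let $i_0$ be an active variable whose group lies in $[R/3,2R/3]^2$. Take $y$ from Lemma 3(b) with $y_{i_0}=1$. For each $i$ with $y_i=1$, flip its terminal bit and the bits on a simple open path from the terminal to the right end. All parities in the variable strips are preserved.

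Consider the strip of an inner equation $j$, and mark the sites whose parity has changed. For each flipped variable $i$ with $H_{ji}=1$, split its path into maximal pieces inside this strip. A piece that enters and leaves on the same side contributes an even number of marks. A piece that crosses the strip contributes an odd number, and by planarity it meets the vacant vertical crossing.

It follows that every open component of the strip not containing that crossing has an even number of marks. The total number of marks has parity $\sum_iH_{ji}y_i=0$, so the remaining component does too. Pair the marks within each component, and flip this strip's bits along open paths joining the pairs. This restores all its parities.

We have changed $y_{i_0}$ while altering only bits at vacant sites and parities in outer equation strips. For large $R$ those strips are farther than $R+w$ from the display site of $i_0$, so no reading in its window changes. The flip preserves the uniform law of the data. Thus $y_{i_0}$ is a fair bit given the window, and $\ell_R=\frac14$.

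***Averaging.*** Conditionally on its display site being occupied, such a variable is active and $\mathcal E$ holds with probability at least $\frac12-o(1)$. There are at least $cnR^2$ such display sites per tile, each used once per period. Their space-time density is at least
$$\frac{cn}{\sigma^2(w+2)}\ge\frac{c'}{nw^3}\ge c''(\log R)^{-6}.$$
Since $e_R\ge0$ everywhere, the claimed bound holds on average over $(k,H)$. Some fixed choice of $(k,H)$ attains it. ∎

### C.5 Expansion and Transfer

***Proof of Theorem 3.*** Put $K=\lceil\log R\rceil$, and call a block *light* if all its sensor counts are at most $K$. For $\lambda\le\lambda_1$, an exponential moment bound shows that a block fails to be light with probability at most $C/R$. For $\delta\in(0,1]$, set
$$B=\max\{1,(K+1)/\lambda_0\}^b,\qquad\theta=\delta e^{-b}/B.$$

We first show that probing a light block with probability $\theta$ is stochastically dominated by raising its intensity by $\delta$. Let $\varphi$ be a bounded nondecreasing function of the block's counts. Let $D_x\varphi\ge0$ be its increment when one sensor is added at $x$.

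Add the sensors of a probe one at a time. The law of $S(x)+1$ has density $S(x)/\lambda$ with respect to the law of $S(x)$. Therefore
$$\mathbb E\big[\mathbf 1_{\rm light}\,(\varphi(S+\mathbf 1_N)-\varphi(S))\big]\le B\sum_{x\in N}\mathbb ED_x\varphi(S).$$
Raising the intensity by $\delta$ adds exactly one sensor to the block, at a specified site, with probability $\delta e^{-b\delta}\ge\theta B$. It thus increases $\mathbb E\varphi$ by at least $\theta B\sum_x\mathbb ED_x\varphi(S)$. This proves the domination.

Apply Lemma 1 with $L=T=\lfloor R/2\rfloor$ and $A=\Lambda_L$. Take $\varepsilon(u)=\theta$ on the light blocks inside $A$, and zero elsewhere. This choice may depend on $s$, since the lemma holds for each fixed layout. Write
$$a(z,\lambda)=\mathbb E_\lambda[\ell_R(z;S)\mid S(v)\ge1].$$
Use the domination on each block other than that of $u$, with $\varphi=-\ell_R$. The Poisson law conditioned to be positive is also stochastically increasing in its parameter, by its monotone likelihood ratio. Hence
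$$\mathbb E\big[\ell_R\big((t,u);\mathbf 1_AS^{P\setminus\{u\}}\big)\bigm|S(u)\ge1\big]\ge a((t,u),\lambda+\delta).$$

Dropping the requirement that the block of $u$ be light costs $C/R$. There are at least $cL^d$ blocks in $A$, while $|\partial A|+|A|/T\le CL^{d-1}$. Averaging over $z=(t,u)$ gives
$$\operatorname{avg}_z\,g_R(z,\lambda)\le\operatorname{avg}_z\big[a(z,\lambda)-a(z,\lambda+\delta)\big]+\frac{CK^b}{\delta R}.$$
Since $0\le a\le1$, the integral of the bracket over $[\lambda_0,\lambda_1]$ is at most $\delta$. Take $\delta=K^{b/2}R^{-1/2}$. ∎

***Proof of Corollary 1.*** Let $F_R$ be the conditional mean of the target given the layout and readings in the window. The layout is independent of the field, so this function does not depend on $\lambda$. Shift invariance makes it independent of $z$. Theorem 1 gives the first claim.

For a fixed layout $s$, the risk of $F$ exceeds that of $F_R$ by $\chi(s)=\mathbb E(F-F_R)^2\in[0,1]$. This depends only on the counts in $v+\Lambda_R$. On those sites, the likelihood ratio of intensity $\lambda'$ to intensity $\lambda$ has second moment $\exp(|\Lambda_R|(\lambda'-\lambda)^2/\lambda)$. By Cauchy–Schwarz,
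$$\mathbb E_{\lambda'}\big[\chi(S)\mathbf 1\{S(v)\ge1\}\big]\le\exp\Big(\frac{|\Lambda_R|(\lambda'-\lambda)^2}{2\lambda}\Big)\sqrt{\eta(1-e^{-\lambda})}.$$
Divide by $1-e^{-\lambda'}\ge1-e^{-\lambda}$, and apply Theorem 1 at intensity $\lambda'$. ∎
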